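# Testable Implications of the Unbiasedness Assumptions in the Meta-Analytic Evaluation of Surrogate Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

The trial-level correlation between a surrogate and a clinical endpoint is identified without parametric models when every trial supplies unbiased treatment effect estimates and an unbiased estimate of their covariance matrix. These assumptions are regarded as untestable. We determine exactly what they imply for the distribution of the reported estimates.

With one endpoint, the only implication is a nonnegative between-trial variance. With two or more, the implications form an infinite family of moment inequalities, which we characterize. A positive semi-definite between-trial covariance is sufficient for every constant within-trial covariance if and only if the estimates are normally distributed across trials. For bounded bivariate data, all the inequalities can be tested jointly at the optimal rate $N^{-1/2}$ in the number of trials.

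The inequalities can bind. We show by example that the observed-data model need not be locally non-parametric under previously stated conditions, and we prove that it is under an overlap condition.

## 1 Introduction

A surrogate endpoint is useful when treatment effects on it predict treatment effects on the clinical endpoint. The meta-analytic (MA) framework measures this by the correlation of the two effects across trials (Daniels & Hughes, 1997; Buyse et al., 2000). Because the effects are estimated, their sampling covariance must first be removed. The result therefore depends on the within-trial covariance matrices, which are often approximate or partly unreported (Riley, 2009).

Stijven and Gilbert (2025) recently placed this framework on a non-parametric footing. They treat the trial as a random element and identify the trial-level correlation from two unbiasedness assumptions, which they describe as untestable. They also argue that the induced observed-data model is locally non-parametric, so that an unweighted plug-in estimator is efficient. The assumptions do have one evident consequence: the implied between-trial covariance must be positive semi-definite. We ask whether this is their only consequence.

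The closest work we know concerns which matrices can be the covariance of a conditional mean $E(U\mid T)$ when the law of $U$ is given. Kramkov and Xu (2022) characterize the largest off-diagonal entry in two dimensions. Massicot and Langbort (2023) show that all matrices between $0$ and $\operatorname{Var}(U)$ are attainable exactly when $U$ is elliptical. These results involve only the *average* conditional covariance. In a meta-analysis, the conditional covariance is constrained in *every* trial. We show that this produces further restrictions, even at non-normal elliptical laws.

The paper makes three contributions:

1. We give all testable implications of the two assumptions. They reduce to a single inequality for one endpoint, but no finite set of moments captures them for two. We also obtain a characterization of the multivariate normal distribution.
2. For two endpoints, we estimate the smallest violation of the assumptions that can explain the data. The error is of order $N^{-1/2}$, without smoothness conditions, and the resulting test is rate optimal.
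3. We give a counterexample to the local non-parametricity result of Stijven and Gilbert (2025), and we prove a corrected version that allows non-normal sampling distributions and estimated covariances.

Section 2 defines the model, and Section 3 derives its testable implications. Section 4 treats inference, Section 5 treats efficiency, and Section 6 concludes. All proofs are in Appendix A.

## 2 Trial-Level Data in a Meta-Analysis

### 2.1 Setting and Notation

A trial $T$ is drawn from a population of trials. It reports estimated treatment effects $U\in\mathbb R^k$ and a positive semi-definite estimate $V$ of their covariance matrix. In the notation of Stijven and Gilbert (2025), $k=2$, $U=(\hat\alpha^g,\hat\beta)'$, and $V=\hat\Sigma^g/n$, for a fixed transformation $g$ of the surrogate. We observe $N$ independent copies of $(U,V)\sim P$, with empirical distribution $\mathbb P_N$.

We write $\lVert\cdot\rVert$ for the Euclidean and Frobenius norms, $\preceq$ for the positive semi-definite order, and $Pf$ for the mean of $f$ under $P$. All distributions satisfy $E\lVert U\rVert^2+E\lVert V\rVert<\infty$. Let $\theta=\theta(T)$ denote the true treatment effects.

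**Assumption 2.1** (unbiased effect estimates). $E(U\mid T)=\theta$.

**Assumption 2.2** (unbiased covariance estimates). $E(V\mid T)=\operatorname{Var}(U\mid T)$.

By the law of total variance, these assumptions identify $\operatorname{Var}(\theta)$ as
$$D(P):=\operatorname{Var}(U)-E(V).$$
For $k=2$, the trial-level correlation is $D_{12}/(D_{11}D_{22})^{1/2}$.

### 2.2 The Observed-Data Model

As in Stijven and Gilbert (2025, Appendix C.2), the within-trial distribution of $(U,V)$ is otherwise unrestricted. Assumption 2.1 can then always be met by defining $\theta:=E(U\mid T)$, so any empirical content comes from Assumption 2.2.

**Definition 2.1** (compatibility). A distribution $P$ is *compatible* if Assumption 2.2 holds for some joint distribution of $(U,V,T)$ with $(U,V)\sim P$ and $T$ in a standard Borel space. The model $\mathcal M$ is the set of compatible distributions. The *minimal violation* is
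$$\delta(P):=\inf E\,\bigl\lVert\operatorname{Var}(U\mid T)-E(V\mid T)\bigr\rVert,$$
where the infimum is over all joint distributions of $(U,V,T)$ with $(U,V)\sim P$.

Thus $\delta(P)$ is the sharp lower bound on the mean magnitude of the bias in the reported covariance matrices. By Lemma 1 in Appendix A.2, $\delta(P)=0$ if and only if $P\in\mathcal M$. The model is convex because populations of trials can be mixed. It is also invariant under invertible affine maps of $U$, with $V$ transformed accordingly.

**Remark 1** (sample sizes). The sample size $n$ is both observed and a function of $T$. If it is added to the data, compatibility means that the law of $(U,V)$ given each value of $n$ is compatible. The results of Section 3 then apply conditionally on $n$.

### 2.3 A Convex Reformulation

Let $W:=(U,\,UU'-V)$. For $x,a\in\mathbb R^k$ and symmetric $M$, define
$$c(x,M):=\lVert M-xx'\rVert,\qquad c_a(x,M):=c(x,M)+\lVert x-a\rVert^2 .$$
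Then $\delta(P)=\inf E\,c\{E(W\mid T)\}$. The function $c$ is not convex. However,
$$c_a(x,M)=\max_{B=B',\ \lVert B\rVert\le1}\bigl\{\operatorname{tr}(BM)-x'Bx+\lVert x-a\rVert^2\bigr\}\tag{1}$$
is convex, because $\lVert B\rVert\le1$ implies $B\preceq I$. Hence $c=\min_a c_a$ is an envelope of convex functions indexed by only $k$ parameters.

## 3 Testable Implications

### 3.1 A Single Endpoint

**Theorem 3.1.** Let $k=1$. Then $P\in\mathcal M$ if and only if $D(P)\ge0$.

The theorem allows arbitrary dependence between $U$ and $V$. Once the implied heterogeneity is nonnegative, neither an asymmetric funnel plot nor a cluster of $z$-statistics just above a significance threshold can refute the assumptions.

### 3.2 Several Endpoints

For a polynomial $q(x)=b_0+b'x+x'Bx$ with $B$ symmetric, let
$$\hat q:=q(U)-\operatorname{tr}(BV).$$
Under Assumptions 2.1 and 2.2, $E(\hat q\mid T)=q(\theta)$.

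**Theorem 3.2.** For any $k$, $P\in\mathcal M$ if and only if
$$E\min(\hat q_1,\dots,\hat q_m)\le0\tag{2}$$
for every finite family of polynomials of degree at most two such that $\min_i q_i(x)\le0$ for all $x\in\mathbb R^k$.

This is a duality of the kind developed by Strassen (1965) and Dworczak and Kolotilin (2024). Since $E\hat q=q(EU)+\operatorname{tr}(BD)$, the inequalities with $m=1$ say exactly that $D\succeq0$. By Theorem 3.1, these imply all the others when $k=1$.

To see what happens for $k\ge2$, it suffices to consider trials that all report the same covariance matrix. Let $P_{\mu,\Sigma}$ be the distribution under which $U\sim\mu$ and $V=\Sigma$.

**Theorem 3.3.** Let $k\ge2$, and let $\mu$ have nonsingular covariance matrix $\Gamma$.

1. If $\mu$ is normal, then $P_{\mu,\Sigma}\in\mathcal M$ whenever $0\preceq\Sigma\preceq\Gamma$.
2. If $\mu$ is not normal, then the matrices $\Sigma$ with $0\prec\Sigma\prec\Gamma$ and $P_{\mu,\Sigma}\notin\mathcal M$ form a nonempty open set. For $k=2$, this set contains matrices whose implied trial-level correlation is arbitrarily close to one in absolute value.

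Every non-normal distribution of the estimates therefore refutes some covariance matrices that pass the positive-definiteness check. Checking finitely many additional moments cannot close this gap.

**Proposition 1.** Let $k=2$, and let $f_1,\dots,f_r$ be any real functions of $(U,V)$. There are finitely supported distributions $P\in\mathcal M$ and $\tilde P\notin\mathcal M$, with $V\succ0$ under both, such that $Pf_i=\tilde Pf_i$ for all $i$.

### 3.3 An Interpretable Inequality

Positive semi-definiteness prevents the estimates from lying too close to a line. The assumptions also prevent them from lying too close to a curve.

**Proposition 2.** Let $k=2$ and $P\in\mathcal M$. For every $L$-Lipschitz function $f:\mathbb R\to\mathbb R$,
$$\bigl[E\{U_2-f(U_1)\}^2\bigr]^{1/2}\ge(EV_{22})^{1/2}-L\,(EV_{11})^{1/2}.\tag{3}$$

**Example 3.1** (ignored within-trial correlation). Suppose that $(\hat\alpha,\hat\beta)$ has normal sampling errors with unit variances and correlation $0.8$. The analyst knows the variances but sets the correlation to zero.

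Rotate to $U_1=(\hat\beta+\hat\alpha)/\sqrt2$ and $U_2=(\hat\beta-\hat\alpha)/\sqrt2$. The errors are now independent with variances $1.8$ and $0.2$, and the reported matrix is still $V=I$. Let $\theta_1$ be uniform on $[-16,16]$ and let $\theta_2=|\theta_1|/4$. Then $\beta$ is an increasing broken-line function of $\alpha$, with slopes $3/5$ and $5/3$.

Each original endpoint satisfies the assumptions separately, and $D=\operatorname{diag}(256/3+0.8,\ 4/3-0.8)\succ0$. For $f(u)=|u|/4$, however, the left side of (3) is at most $(0.2+1.8/16)^{1/2}<0.56$, while the right side is $0.75$. The zero correlation is refuted without using normality of the errors.

## 4 Inference About the Minimal Violation

We now take $k=2$ and assume bounded data. After rescaling, $P$ belongs to the set $\mathcal P_1$ of distributions with $\lVert U\rVert\le1$ and $\lVert V\rVert\le1$. We use the plug-in estimator $\delta(\mathbb P_N)$.

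By Lemma 3, $\delta(P)$ is a supremum of means of concave Lipschitz functions of the five-dimensional vector $W$. Such functions have metric entropy of order $\epsilon^{-5/2}$ (Bronshtein, 1976), so the usual entropy bound gives only the rate $N^{-2/5}$. The estimator nevertheless attains the parametric rate.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $P\in\mathcal P_1$, $N\ge1$, and $z\ge1$,
$$\Pr\Bigl\{|\delta(\mathbb P_N)-\delta(P)|>C\sqrt{z/N}\Bigr\}\le2e^{-z}.$$
Conversely, let $0<\epsilon\le1/4$. Every level-$\gamma$ test of $P\in\mathcal M\cap\mathcal P_1$ has power at most $\gamma+\epsilon\sqrt{8N}$ at some $P\in\mathcal P_1$ with $\delta(P)\ge\epsilon$.

For $\gamma\le1/2$, put $t_N=C\{\log(2/\gamma)/N\}^{1/2}$. Rejecting when $\delta(\mathbb P_N)>t_N$ gives a level-$\gamma$ test with power at least $1-\gamma$ whenever $\delta(P)>2t_N$. Testing all of (2) therefore costs only a constant factor more than testing $D\succeq0$, which is the restriction used in our lower bound.

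The proof combines two approximations of a nearly optimal concave function. One is five-dimensional and controls the supremum norm. The other uses the two-parameter envelope in (1) and controls the empirical mean. Hundrieser et al. (2024) established a related adaptation to the lower dimension for empirical optimal transport.

**Remark 2** (computation). Let $A$ be a finite $h$-net of the unit disc. For a row-stochastic $N\times|A|$ matrix $\pi$, define $p_a=N^{-1}\sum_j\pi_{ja}$ and $p_aw_a=N^{-1}\sum_j\pi_{ja}W_j$. Minimizing $\sum_ap_ac_a(w_a)$ over $\pi$ is a convex program. By the proof of Lemma 3, its value lies between $\delta(\mathbb P_N)$ and $\delta(\mathbb P_N)+h^2$. A net of $O(N^{1/2})$ points thus preserves the rate.

## 5 Efficiency

The tangent set at $P_0\in\mathcal M$ consists of the scores of paths $\{P_\epsilon:\epsilon\ge0\}\subset\mathcal M$ that are differentiable in quadratic mean (van der Vaart, 1998, Section 25.3). We consider paths dominated by $P_0$. The model is *locally non-parametric* at $P_0$ if the tangent set is dense in $L^2_0(P_0)$.

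Stijven and Gilbert (2025, Section 3.2.2 and Appendix C.2) state this property under two conditions on $\theta$ and $\Sigma=\operatorname{Var}(U\mid T)$:

- (i) the support of $\theta$ given $\Sigma$ almost surely contains a nonempty open set;
- (ii) $\Sigma\succ0$ almost surely.

They prove it for normal errors with known covariance and then pass to the larger model by inclusion. That step requires $P_0$ to belong to the normal model. Elsewhere, one of the inequalities of Section 3 may hold with equality.

**Proposition 3.** Let $T=\theta$ be uniform on $[2,3]\times[-0.1,0.1]$. Given $\theta$, let $U_1=\theta_1+1/\theta_1$ with probability $\theta_1^2/(1+\theta_1^2)$, and let $U_1=0$ otherwise. With an independent random sign $\xi$, set
$$U_2=\theta_2+\xi,\qquad V=\operatorname{diag}(1,\ 1+\theta_1-U_1).$$
Then $V\succ0$, and Assumptions 2.1 and 2.2 and conditions (i) and (ii) hold with $\Sigma=I$. Nevertheless, $\mathcal M$ is not locally non-parametric at the resulting $P_0$.

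The property does hold when the sampling distributions of different trials overlap. Let $Q_t$ be the law of $(U,V)$ given $T=t$.

**Theorem 5.1.** Let $P_0$ arise under Assumptions 2.1 and 2.2. Suppose that there is a random vector $R=R(T)$ such that

- (a) the support of $\theta$ given $R$ almost surely contains a nonempty open set;
- (b) $Q_s$ and $Q_t$ are mutually absolutely continuous whenever $R(s)=R(t)$.

Then $\mathcal M$ is locally non-parametric at $P_0$.

Taking $R=\Sigma$ recovers the normal case. With $R=n$, condition (b) holds for any estimators that are fixed functions of the trial's data, provided the participant-level distributions of the trials are mutually absolutely continuous. This covers binary endpoints and estimated covariance matrices. The proof is unchanged if $n$ is added to the observed data.

## 6 Conclusions and Discussion

Unbiasedness has more empirical content in the evaluation of a surrogate than in a meta-analysis of one endpoint. The joint distribution of the estimates can refute within-trial covariance matrices whose marginal variances are correct and whose implied between-trial covariance is positive definite. All such restrictions can be tested together at the parametric rate. Under overlap, they do not reduce the tangent space, which extends the efficiency argument for the plug-in estimator beyond normal errors.

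Compatibility does not establish that the assumptions are true. Suppose that the errors are normal with covariance $\Sigma$ and that $V\preceq\Sigma$ is a function of $T$. The unreported part of the error can then be absorbed into $T$, so this understatement cannot be detected. Moreover, Theorem 4.1 concerns rates. We have not optimized its constant, and we do not expect useful power from a handful of trials. The optimal testing rate for three or more endpoints remains open.

## A Proofs

### A.1 Proofs of Results in the Main Text

#### Proof of Theorem 3.1

Necessity follows from $D=\operatorname{Var}(\theta)$. For sufficiency, we reveal $U$ gradually, as in stochastic localization (Eldan, 2013), and stop when Assumption 2.2 holds.

Let $H=\arctan U$ and $X_s=sH+Z_s$, where $Z$ is a Brownian motion independent of $(U,V)$. Let $(\mathcal F_s)$ be the filtration of $X$. By Bayes' formula, the uniformly integrable martingale $E(W\mid\mathcal F_s)$ has the version
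$$\frac{\int w\,\exp(hX_s-sh^2/2)\,dP}{\int\exp(hX_s-sh^2/2)\,dP},$$
where $(w,h)$ ranges over the values of $(W,H)$. This version is continuous on $[0,\infty)$ because $H$ is bounded. It converges almost surely to $E(W\mid\mathcal F_\infty)$.

Hence $F_s:=\operatorname{Var}(U\mid\mathcal F_s)-E(V\mid\mathcal F_s)$ is continuous on $[0,\infty]$, with $F_0=D\ge0$. Since $X_s/s\to H$, the variable $U$ is almost surely determined by $\mathcal F_\infty$, and so $F_\infty\le0$.

Let $\tau\in[0,\infty]$ be the first zero of $F$. Optional stopping gives $E(W\mid\mathcal F_\tau)=(\theta,\theta^2)$ for $\theta:=E(U\mid\mathcal F_\tau)$. By iterated expectation, $E(W\mid\theta)=(\theta,\theta^2)$, which is Assumption 2.2 with $T=\theta$. ∎

#### Proof of Theorem 3.2

If $P\in\mathcal M$, then $E(\min_i\hat q_i\mid T)\le\min_iq_i(\theta)\le0$.

Conversely, assume (2). Each affine function $\ell(x,M)$ defines a polynomial $q(x)=\ell(x,xx')$ with $\hat q=\ell(W)$. Fix $r,h>0$ and a finite $h$-net $A$ of the ball of radius $r$. Define
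$$L_a=\{\ell\text{ affine}:\ell\le c_a-h^2\}\quad(a\in A),\qquad L_*=\{\lambda(r^2-\operatorname{tr}M):\lambda\ge0\}.$$
Choose one function from each set. The corresponding polynomials satisfy $q_a(x)\le\lVert x-a\rVert^2-h^2$, and $q_*\le0$ outside the ball. Their minimum is therefore nonpositive everywhere, and (2) applies.

By Lemma 2, there is a $T$ with values in $A\cup\{*\}$ such that
$$\sum_i\sup_{\ell\in L_i}E\{1(T=i)\,\ell(W)\}\le0 .$$
Write $p_i=\Pr(T=i)$ and $w_i=E(W\mid T=i)$. Because $c_a$ is finite and convex, the term for $a\in A$ equals $p_a\{c_a(w_a)-h^2\}$. The term for $*$ is either $0$ or $+\infty$, so it must be $0$. These two facts give
$$\sum_{a\in A}p_a\,c(w_a)\le h^2,\qquad r^2p_*\le E\lVert U\rVert^2 .$$
Consequently,
$$\delta(P)\le h^2+E\bigl\{1(T=*)\,(\lVert U\rVert^2+\lVert V\rVert)\bigr\}.$$
Let $h\to0$ and $r\to\infty$. Then $p_*\to0$, so the right side tends to zero. Lemma 1 gives $P\in\mathcal M$. ∎

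#### Proof of Theorem 3.3

For part 1, write $U=\theta+\varepsilon$ with independent normal summands of covariances $\Gamma-\Sigma$ and $\Sigma$, and take $T=\theta$.

For part 2, standardize so that $EU=0$ and $\Gamma=I$. Let $\varphi$ be the characteristic function of $\mu$, which is twice continuously differentiable.

Suppose that $P_{\mu,ee'}\in\mathcal M$ for a unit vector $e$, and put $\Pi=I-ee'$. Then $\operatorname{Var}(\Pi U\mid T)=0$, so $\Pi U$ is a function of $T$. Also $\operatorname{Var}(e'\theta)=e'(I-ee')e=0$, so
$$E(e'U\mid T)=0,\qquad E\{(e'U)^2\mid T\}=1 .$$
For $t\perp e$, the variable $\exp(it'U)$ is a function of $T$. Conditioning on $T$ therefore gives
$$e'\nabla\varphi(t)=0,\qquad e'\nabla^2\varphi(t)\,e=-\varphi(t)\qquad(t\perp e).\tag{4}$$

Suppose that this holds for every $e$. Spheres are connected when $k\ge2$, so the first identity gives $\varphi(t)=f(\lVert t\rVert)$ for some $f$. The second identity becomes $f'(r)/r=-f(r)$ for $r>0$. With $f(0)=1$, we obtain $f(r)=\exp(-r^2/2)$, so $\mu$ is normal. This last step is a version of a classical fact about spherical laws (Kelker, 1970).

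For non-normal $\mu$, there is thus an $e$ with $\delta(P_{\mu,ee'})>0$. By Lemma 1, $\Sigma\mapsto\delta(P_{\mu,\Sigma})$ is continuous. The set in part 2 is therefore open, and it contains $\Sigma_\eta=(1-2\eta)ee'+\eta I$ for all small $\eta>0$.

Finally, let $k=2$ and return to the original coordinates. As $\eta\to0$, the implied $D$ tends to $dd'$, where $d=\Gamma^{1/2}e^\perp$ and $e^\perp$ is a unit vector orthogonal to $e$. The vectors $e$ with $\delta(P_{\mu,ee'})>0$ form an open subset of the circle. We can therefore choose one for which both coordinates of $d$ are nonzero. The implied correlation then tends to $\pm1$. ∎

#### Proof of Proposition 1

For $\eta\ge0$ and $\lambda\in[-1/2,1/2]^{r+1}$, define $P^\eta_\lambda$ as follows. Draw $J$ uniformly from $\{0,\dots,r\}$. Given $J$, let $v=3/2$ with probability $1/2+\lambda_J$, and let $v=1/2$ otherwise. With independent random signs $\xi_1,\xi_2$, set
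$$U=(J+\eta\xi_1,\ \xi_2)',\qquad V=\operatorname{diag}(\eta^2,v).$$
The distribution $P^\eta_0$ is compatible, with $T=J$.

The conditions $P^\eta_\lambda f_i=P^\eta_0f_i$ are $r$ homogeneous linear equations in $r+1$ unknowns. Rescaling a nonzero solution gives a solution $\lambda(\eta)$ in the cube with $\max_j\lambda_j(\eta)=1/2$. Along some sequence $\eta\downarrow0$, these solutions converge to a $\lambda$ with $\lambda_j=1/2$ for some $j$.

The limit $P^0_\lambda$ is incompatible. Otherwise, $V_{11}=0$ would make $U_1$ a function of $T$, and on $\{U_1=j\}$ we would have
$$E(V_{22}\mid T)=3/2>1\ge\operatorname{Var}(U_2\mid T).$$
By Lemma 1, $\delta(P^\eta_{\lambda(\eta)})\to\delta(P^0_\lambda)>0$ along the sequence. Take $P=P^\eta_0$ and $\tilde P=P^\eta_{\lambda(\eta)}$ for a sufficiently small $\eta>0$ in it. ∎

#### Proof of Proposition 2

The map $\nu(X)=\{E\operatorname{Var}(X\mid T)\}^{1/2}$ is a seminorm bounded by the $L^2$ norm. Also, $\operatorname{Var}\{f(U_1)\mid T\}\le L^2\operatorname{Var}(U_1\mid T)$. Hence
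$$(EV_{22})^{1/2}=\nu(U_2)\le\nu\{U_2-f(U_1)\}+L\,\nu(U_1)\le\bigl[E\{U_2-f(U_1)\}^2\bigr]^{1/2}+L(EV_{11})^{1/2}.$$
∎

#### Proof of Theorem 4.1

Let $K=\{(x,M):\lVert x\rVert\le1,\ \lVert M\rVert\le2\}$. This is a convex body in $\mathbb R^5$ of diameter less than $5$ that contains all values of $W$. On $K$ we have $c\le3$, and $c_a\le7$ for $\lVert a\rVert\le1$.

Call $\psi$ a *witness* if it is a minimum of finitely many affine functions with gradients of norm at most $7$, and $\psi\le c$ on $K$. We write $P\psi$ for $E\psi(W)$. Below, $C$ denotes absolute constants.

**Part 1: Approximation of a nearly optimal witness.** By Lemma 3, there is a witness $\psi$ with $\mathbb P_N\psi\ge\delta(\mathbb P_N)-1/N$. It is at least $-1$ somewhere on $K$, so $\psi\ge-36$ on $K$.

Choose $J$ with $\sqrt N\le2^J<2\sqrt N$. For $j=0,\dots,J$, fix a $2^{-j/2}$-net $A_j$ in the unit disc and a $2^{-j/5}$-net $G_j$ in $K$, each with at most $C2^j$ points. At level $j$, select the following affine functions:

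- For each $a\in A_j$, select an $\ell$ with $\psi\le\ell\le c_a$ on $K$. It exists by separation, because $\psi$ is continuous and concave, $c_a$ is convex, and $\psi\le c_a$ on $K$.
- For each $w\in G_j$, select an affine piece of $\psi$ that is active at $w$.

Every selected function satisfies $\ell\ge\psi$ and $|\ell|\le38$ on $K$. Affine functions form a six-dimensional space. There is therefore a non-random set of at most $(C2^j)^6$ affine functions that contains, for each such $\ell$, an $\tilde\ell$ with $\ell\le\tilde\ell\le\ell+2^{-j}$ on $K$.

Let $\psi_j$ be the minimum of the rounded functions $\tilde\ell$ from levels $0,\dots,j$. The sequence $\psi_j$ is decreasing, and on $K$,
$$\psi\le\psi_j\le\psi+15\cdot2^{-j/5},\qquad\psi_j\le c+2\cdot2^{-j}.\tag{5}$$
The first upper bound uses the nearest point of $G_j$, and the second uses the nearest point of $A_j$. The tuple $(\psi_0,\dots,\psi_j)$ belongs to a non-random set with at most $\exp\{C(j+1)2^j\}$ elements.

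**Part 2: Chaining.** For $j\ge1$, let $f_j=\psi_{j-1}-\psi_j$. The first bound in (5) gives
$$0\le f_j\le b_j:=18\cdot2^{-j/5}.$$
The second bound and Lemma 3(a), applied to $\mathbb P_N$, give $\mathbb P_N\psi_{j-1}\le\delta(\mathbb P_N)+4\cdot2^{-j}$. Near-optimality of $\psi$ then yields
$$\mathbb P_Nf_j\le\mathbb P_N\psi_{j-1}-\mathbb P_N\psi\le4\cdot2^{-j}+1/N\le6\cdot2^{-j}.\tag{6}$$

For a fixed $f$ with $0\le f\le b$, the multiplicative Chernoff bound gives $(P-\mathbb P_N)f\le(2bz\,Pf/N)^{1/2}$ with probability at least $1-e^{-z}$. Solving this inequality for $(Pf)^{1/2}$ and substituting back gives
$$(P-\mathbb P_N)f\le(2bz\,\mathbb P_Nf/N)^{1/2}+2bz/N.\tag{7}$$
Apply (7) to every possible value of $f_j$, with $b=b_j$ and $z=C(j+1)2^j$. For $C$ large enough, the failure probabilities sum to at most $1/4$ over all values and all levels. Outside this event, (6) and $2^j<2\sqrt N$ give
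$$\sum_{j=1}^J(P-\mathbb P_N)f_j\le\frac C{\sqrt N}\sum_{j\ge1}\Bigl[\{(j+1)2^{-j/5}\}^{1/2}+(j+1)2^{-j/5}\Bigr]\le\frac C{\sqrt N}.$$

The function $\psi_0$ ranges over a fixed finite set of bounded functions. By Hoeffding's inequality, $(\mathbb P_N-P)\psi_0\le C/\sqrt N$ with probability at least $3/4$. Lemma 3(a), now applied to $P$, gives $P\psi_J\le\delta(P)+2/\sqrt N$. With probability at least $1/2$, therefore,
$$\delta(\mathbb P_N)-\frac1N\le\mathbb P_N\psi_J=P\psi_J+(\mathbb P_N-P)\psi_0+\sum_{j=1}^J(P-\mathbb P_N)f_j\le\delta(P)+\frac C{\sqrt N}.\tag{8}$$

**Part 3: Concentration.** By Lemma 3(b), changing one observation changes $\delta(\mathbb P_N)$ by at most $35/N$. The bounded differences inequality gives
$$\Pr\Bigl\{|\delta(\mathbb P_N)-E\delta(\mathbb P_N)|>35\sqrt{z/(2N)}\Bigr\}\le2e^{-z}.$$
Taking $z=2$ and using (8) shows that $E\delta(\mathbb P_N)\le\delta(P)+C/\sqrt N$. Lemma 3(b) also gives $E\delta(\mathbb P_N)\ge\sup_\psi E\,\mathbb P_N\psi=\delta(P)$. The first claim follows.

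**Part 4: Lower bound.** For $0\le\eta\le1/2$, define $P^\eta$ by $V=I/4$, with $U=0$ with probability $1/2+\eta$ and $U$ otherwise uniform on $\{(\pm1,0)',(0,\pm1)'\}$. Then $P^0$ is compatible, with constant $T$.

Under $P^\eta$ and for any $T$,
$$E\{\operatorname{Var}(U\mid T)-E(V\mid T)\}\preceq D=-\eta I/2,$$
so $\delta(P^\eta)\ge\eta/2$. The Kullback–Leibler divergence of $P^\eta$ from $P^0$ is at most the chi-squared divergence, which is $4\eta^2$. By Pinsker's inequality, the $N$-fold products are within $\eta\sqrt{2N}$ in total variation. Take $\eta=2\epsilon$. ∎

#### Proof of Proposition 3

Direct calculation gives $E(U\mid T)=\theta$, $\operatorname{Var}(U\mid T)=E(V\mid T)=I$, and $V_{22}\ge1/2$. Define
$$q_s(x)=\frac{(x_1-s)^2}{s^2-1}\quad(s\ge3/2),\qquad q_*(x)=4(x_1-x_2^2-3/2),\qquad\phi=\min\Bigl(\hat q_*,\ \inf_{s\ge3/2}\hat q_s\Bigr).$$
The function $|\phi|$ is bounded by a multiple of $1+\lVert U\rVert^2+\lVert V\rVert$. If $x_1\ge3/2$, then $q_{x_1}(x)=0$, and otherwise $q_*(x)<0$. Conditioning on the trial as in Theorem 3.2, with $s$ restricted to rational values, gives $P\phi\le0$ for every $P\in\mathcal M$.

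We now evaluate $\phi$ under $P_0$. First, $\hat q_*=4(\theta_1-1/2-U_2^2)\ge4(1.5-1.21)>1$. If $U_1=0$, then $\hat q_s=1$ for all $s$, so $\phi=1$. If $U_1=\theta_1+1/\theta_1$, then
$$\hat q_s=-\frac1{\theta_1^2}+\frac{(1+\theta_1^2)(s-\theta_1)^2}{\theta_1^2(s^2-1)},$$
so $\phi=-\theta_1^{-2}$. These two cases have conditional probabilities $1/(1+\theta_1^2)$ and $\theta_1^2/(1+\theta_1^2)$. Hence $P_0\phi=0$, and $\phi$ is a bounded nonzero element of $L^2_0(P_0)$.

For a path in $\mathcal M$ with score $h$, we have $P_0(h\phi)=\lim_{\epsilon\downarrow0}P_\epsilon\phi/\epsilon\le0$. The tangent set thus lies in a closed half-space that excludes $\phi$. The same argument applies to undominated paths supported in a fixed bounded set. ∎

#### Proof of Theorem 5.1

Let $\mathcal M_0$ be the set of $P\in\mathcal M$ with bounded density relative to $P_0$. Because $\mathcal M$ is convex, the functions $\lambda(dP/dP_0-1)$, with $\lambda\ge0$ and $P\in\mathcal M_0$, form a convex cone of scores. By the separation theorem, it suffices to prove the following: if $\phi\in L^2_0(P_0)$ and $P\phi\le0$ for all $P\in\mathcal M_0$, then $\phi=0$.

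**Part 1: Reweighting trials.** Conditioning on any event of positive probability determined by $T$ gives an element of $\mathcal M_0$. Hence $Q_t\phi\le0$ for almost every $t$. Since $P_0\phi=0$, we have $Q_t\phi=0$ for almost every $t$.

**Part 2: Perturbing within trials.** Let $h_1,h_2,\dots$ be the indicators of a countable algebra that generates the Borel sets of the sample space. Fix $r$. For $u\in\mathbb R^r$ with $\sum_i|u_i|\le1$, define
$$dQ_{t,u}=\Bigl\{1+\sum_{i\le r}u_i(h_i-Q_th_i)\Bigr\}dQ_t,\qquad F_t(u)=\operatorname{Var}_{Q_{t,u}}(U)-E_{Q_{t,u}}(V).$$
The map $F_t$ is polynomial in $u$, with coefficients measurable in $t$, and $F_t(0)=0$. Its $i$th partial derivative at zero is $Q_t(h_iS_t)$, where
$$S_t=\{U-\theta(t)\}\{U-\theta(t)\}'-V .$$

By the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19), there is a measurable $u(t)$ that maximizes $Q_{t,u}\phi$ over the nonempty compact set of such $u$ with $F_t(u)=0$. Mixing $Q_{t,u(t)}$ over the law of $T$ gives a compatible $P$ with density at most $2$, so $P\phi\le0$. Since $Q_{t,u(t)}\phi\ge Q_t\phi=0$, the point $u=0$ is itself a maximizer for almost every $t$. This holds simultaneously for all $r$.

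Fix such a $t$. The Lagrange multiplier rule, in the form that needs no constraint qualification, gives a nonzero pair $(\lambda,B)$, with $\lambda$ real and $B$ symmetric, such that
$$Q_t\bigl[h_i\{\lambda\phi-\operatorname{tr}(BS_t)\}\bigr]=0\qquad(i\le r).$$
As $r$ increases, the solution sets form a decreasing sequence of nonzero subspaces of a finite-dimensional space. Some nonzero pair therefore works for all $i$, and so
$$\lambda\phi=\operatorname{tr}(BS_t)\qquad Q_t\text{-almost surely}.\tag{9}$$

**Part 3: Using overlap.** By (b), identity (9) also holds $Q_s$-almost surely when $R(s)=R(t)$. For almost every $t$, both Assumption 2.2 and $Q_s\phi=0$ hold for almost every $s$ under the law of $T$ given $R=R(t)$. Integrating (9) under such a $Q_s$ gives
$$0=\{\theta(s)-\theta(t)\}'B\{\theta(s)-\theta(t)\}.$$
By (a), these values $\theta(s)$ are dense in a nonempty open set, so $B=0$. Then $\lambda\ne0$, and (9) gives $\phi=0$ $Q_t$-almost surely. This holds for almost every $t$, so $\phi=0$ in $L^2_0(P_0)$. ∎

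### A.2 Technical Lemmas

**Lemma 1.** We have $\delta(P)=0$ if and only if $P\in\mathcal M$. Moreover, for any coupling of $(U,V)\sim P$ and $(\tilde U,\tilde V)\sim\tilde P$,
$$|\delta(P)-\delta(\tilde P)|\le E\lVert V-\tilde V\rVert+\lVert U-\tilde U\rVert_{L^2}\bigl(\lVert U\rVert_{L^2}+\lVert\tilde U\rVert_{L^2}\bigr).$$

*Proof.* Compatibility clearly implies $\delta=0$. Conversely, take variables $T_m$ whose violations $\eta_m$ tend to zero, and let $\theta_m=E(U\mid T_m)$. Since $E\lVert\theta_m\rVert^2\le E\lVert U\rVert^2$, a subsequence of $(U,V,\theta_m)$ converges in distribution to some $(U,V,\theta)$. For continuous $f$ with compact support,
$$E\{f(\theta_m)(U-\theta_m)\}=0,\qquad\bigl\lVert E[f(\theta_m)\{(U-\theta_m)(U-\theta_m)'-V\}]\bigr\rVert\le\eta_m\sup|f| .$$
The integrands are continuous and bounded by a multiple of $1+\lVert U\rVert^2+\lVert V\rVert$, whose law does not depend on $m$. They are thus uniformly integrable, and both expectations vanish in the limit. Assumption 2.2 holds with $T=\theta$.

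For the inequality, adjoin any $T$ to the coupling through its conditional law given $(U,V)$. Then
$$\operatorname{Var}(U\mid T)-\operatorname{Var}(\tilde U\mid T)=\operatorname{Cov}(U-\tilde U,U\mid T)+\operatorname{Cov}(\tilde U,U-\tilde U\mid T).$$
Apply the Cauchy–Schwarz inequality, take the infimum over $T$, and exchange the roles of $P$ and $\tilde P$. ∎

**Lemma 2.** Let $L_1,\dots,L_m$ be nonempty convex sets of affine functions. Then
$$\sup_{\ell_1\in L_1,\dots,\ell_m\in L_m}E\min_i\ell_i(W)=\min_T\sum_{i=1}^m\sup_{\ell\in L_i}E\{1(T=i)\,\ell(W)\},$$
where the minimum is over $T\in\{1,\dots,m\}$ jointly distributed with $(U,V)\sim P$.

*Proof.* The vectors $\pi$ with $\pi_i=\Pr(T=i\mid U,V)$ form a convex, weak-star compact subset of $L^\infty(P)^m$. Because $W$ is integrable, $\sum_iE\{\pi_i\ell_i(W)\}$ is affine and continuous in each of $\pi$ and $(\ell_1,\dots,\ell_m)$. For such a function on two convex sets, one of them compact, the minimum and supremum can be exchanged (Sion, 1958). For fixed $\ell_1,\dots,\ell_m$, the minimum over $\pi$ is $E\min_i\ell_i(W)$. ∎

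**Lemma 3.** Let $P\in\mathcal P_1$, and define $K$ and witnesses as in the proof of Theorem 4.1.

- (a) If $\psi$ is continuous and concave with $\psi\le c+\epsilon$ on $K$, then $P\psi\le\delta(P)+\epsilon$.
- (b) $\delta(P)$ is the supremum of $P\psi$ over all witnesses.

*Proof.* For any $T$, Jensen's inequality gives $P\psi\le E\psi\{E(W\mid T)\}\le E\,c\{E(W\mid T)\}+\epsilon$. This proves (a).

For (b), take a finite $h$-net $A$ in the unit disc. Let $L_a$ consist of the affine functions with gradient norm at most $7$ that are bounded above by $c_a-h^2$ on $K$. Every $\min_{a\in A}\ell_a$ with $\ell_a\in L_a$ is a witness.

By (1), $c_a$ has at $(x,M)\in K$ the subgradient $(2(x-a)-2Bx,\ B)$, where $B$ attains the maximum. Its norm is at most $\sqrt{37}<7$. Hence $\sup_{\ell\in L_a}\ell=c_a-h^2$ on $K$. With $p_a=\Pr(T=a)$ and $w_a=E(W\mid T=a)$, part (a) and Lemma 2 give
$$\delta(P)\ge\sup_\psi P\psi\ge\min_T\sum_{a\in A}p_a\,c_a(w_a)-h^2\ge\delta(P)-h^2 .$$
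Let $h\to0$. ∎
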